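# THE PRICE OF THE LINK FUNCTION IN GENERALIZED LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generalized linear Markov decision process (GLMDP) combines linear transitions with rewards whose mean is a known link applied to a $d$-dimensional linear score. If one assumes only that the slopes of the link lie within a factor $\kappa$ of each other, the standard regret bounds grow linearly in $\kappa$. We show that for every $d\ge2$ the true worst-case dependence is $\kappa^{(d-1)/(d+3)}$. For rewards in $[0,1]$, horizon $H$, known transitions and $T\ge\max\{144d^2\kappa^2,H^2\}$ episodes, the minimax regret is
$$\widetilde\Theta\big(Hd\,\kappa^{\frac{d-1}{d+3}}\sqrt T\big).$$
Unknown linear transitions add a term free of $\kappa$. The lower bound uses a leaky ReLU link and a large finite action set. The upper bound uses an algorithm that is not computationally efficient. We also show that optimism over least-squares confidence sets attains the optimal exponent when $H=1$. For $H\ge2$ and large $\kappa$ and $T$, it can incur the larger exponent $(d+1)/(d+5)$, even with known transitions.

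## 1 INTRODUCTION

Outcomes in sequential decision problems often respond unevenly to the underlying score. A treatment may do almost nothing below a threshold and a great deal above it. Generalized linear rewards describe this through a link function, and their regret guarantees depend on how uneven the link is.

**The model.** S. Zhang et al. (2025) introduced the GLMDP, in which
$$\mathbb E[r_h\mid x,a]=g(\langle\phi_r(x,a),\theta_h^*\rangle),\qquad \mathbb P_h(x'\mid x,a)=\langle\phi_p(x,a),\mu_h(x')\rangle, \tag{1}$$
with $\phi_r\in\mathbb R^{d}$ and $\phi_p\in\mathbb R^{d_p}$. Their online theorem assumes $k\le\dot g\le K$. Put $\kappa=K/k$. With $K=1$ and unit-norm parameters, the reward part of their explicit regret bound is $\widetilde O(Hd\sqrt{\kappa T})$. Under the same slope condition, the classical bandit bound is $\widetilde O(d\kappa\sqrt T)$ (Filippi et al., 2010; Russo and Van Roy, 2013). We ask how far the dependence on $\kappa$ can be reduced.

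**Our results.** The answer is governed by the exponent
$$\alpha=\alpha(d)=\frac{d-1}{d+3}.$$
It equals $1/5$ in the plane, passes $1/2$ at $d=5$, and tends to $1$. It comes from counting well-separated extreme points of a convex set. Each such point can hide a good action on the steep part of the link, while the flat part slowly reveals where that action is.

**Contributions.** For $d\ge2$ and rewards in $[0,1]$, we prove the following.

- **A lower bound** of $cHd\kappa^\alpha\sqrt T$ for every algorithm when $T\ge144d^2\kappa^2$, with $c$ absolute (Theorem 1). In particular, a $\sqrt\kappa$ dependence is impossible for $d\ge6$.
- **An upper bound** that matches it up to logarithms and additive terms free of $\kappa$ (Theorem 2). In every fixed dimension this improves the classical bound by a power of $\kappa$, even for bandits.
- **A separation caused by the continuation value** (Theorem 3). Least-squares optimism has exponent $\alpha(d)$ when $H=1$. It has exponent at least $\alpha(d+2)$ when $H\ge2$ and $\kappa,T$ are large.

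Section 2 gives the setting and the key inequality, Section 3 the algorithms, and Section 4 the theorems. Section 5 concludes. Appendix A discusses earlier work, and Appendices B–F contain the proofs.

## 2 FRAMEWORK

The state space is countable. The action space is a compact metric space, for example a finite set. The features are known, continuous in the action, and of Euclidean norm at most $1$. Rewards lie in $[0,1]$ and (1) holds. Each of $T$ episodes has length $H$ and starts at a fixed state $x_1$. The regret is
$$\mathcal R=TV_1^*(x_1)-\mathbb E\sum_{t=1}^T\sum_{h=1}^Hr_{h,t}.$$

**Assumption 1.** The known link satisfies $(v-u)/\kappa\le g(v)-g(u)\le v-u$ for all $u<v$.

**Assumption 2.** For all $h$, $\|\theta_h^*\|\le M$ for a known $M\ge1$, and $\sum_x\|\mu_h(x)\|\le\sqrt{d_p}$.

These are the online assumptions of S. Zhang et al. (2025), with $\theta$ rescaled so that $K=1$ and without requiring differentiability.

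Throughout, $d\ge2$, and $c,C$ are positive absolute constants. We put $\iota=\log(3MHTdd_p)$ and write $[y]_I$ for $y$ clipped to an interval $I$. Let $f_\theta(x,a)=g(\langle\phi_r(x,a),\theta\rangle)$ and
$$\Theta=\{\theta:\|\theta\|\le M,\ 0\le f_\theta\le1\}.$$
This compact set contains every $\theta_h^*$. Fix a $1/T$-net $\mathcal N\subset\Theta$ with $\log|\mathcal N|\le d\log(1+2MT)\le d\iota$.

The next inequality drives the upper bound. It says that if a random parameter overestimates the reward of the action paired with it, then it also mispredicts the rewards of independently drawn actions.

**Proposition 1** (Decoupling). *Let Assumption 1 hold, fix $\theta^*$, and put $e(\theta,z)=g(\langle z,\theta\rangle)-g(\langle z,\theta^*\rangle)$. Let $(\theta,z)$ be any random pair of bounded vectors in $\mathbb R^d$, and let $\theta'$ be a copy of $\theta$ independent of the pair. Put $s^2=\mathbb E\,e(\theta',z)^2$ and $D=(\kappa\sqrt d)^\alpha$. Then*
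$$\epsilon\,\mathbb P\big(e(\theta,z)\ge\epsilon\big)\le2^{15}Ds\qquad\text{for all }\epsilon>0 .$$
*In particular, if $e(\theta,z)\le1$, then $\mathbb E\,e(\theta,z)_+\le1/T+2^{15}Ds\log T$.*

Linearizing the link would give the coefficient $\kappa\sqrt d$. The improvement comes from using its monotonicity as well.

## 3 ALGORITHMS

### 3.1 FEEL-GOOD VALUE ITERATION (FG-VI)

This algorithm treats transitions optimistically, as in Jin et al. (2020). It samples the reward parameters, as in feel-good Thompson sampling (T. Zhang, 2022).

In episode $t$, write $\phi_{h,\tau}=\phi_p(x_{h,\tau},a_{h,\tau})$ and define
$$\Lambda_{h,t}=I+\sum_{\tau<t}\phi_{h,\tau}\phi_{h,\tau}^\top,\qquad \Gamma_{h,t}=\gamma\|\phi_p\|_{\Lambda_{h,t}^{-1}} .$$
For each $\boldsymbol\theta=(\theta_1,\dots,\theta_H)\in\mathcal N^H$, start from $\bar V_{H+1}=0$ and compute
$$\hat\beta_h=\Lambda_{h,t}^{-1}\sum_{\tau<t}\phi_{h,\tau}\bar V_{h+1}(x_{h+1,\tau}),$$
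$$\bar Q_h=f_{\theta_h}+\big[\langle\phi_p,\hat\beta_h\rangle+\Gamma_{h,t}\big]_{[0,H-h]},\qquad \bar V_h=\max_a\bar Q_h . \tag{2}$$
If the transitions are known, replace the clipped term by $\mathbb P_h\bar V_{h+1}$ and set $\gamma=0$. Let $J_t(\boldsymbol\theta)=\bar V_1(x_1)\in[0,H]$, and let $\pi_t^{\boldsymbol\theta}$ be a greedy policy for $\bar Q$.

For a distribution $q$ on $\mathcal N^H$ with marginals $q_h$, define
$$\Psi(q)=\mathrm{KL}(q\,\|\,\mathrm{Unif}(\mathcal N^H))+\sum_h\mathrm{KL}(q_h\,\|\,\mathrm{Unif}(\mathcal N)).$$
Let $p_t$ minimize
$$\Psi(q)+\mathbb E_{\boldsymbol\theta\sim q}\sum_{\tau<t}\Big[\frac18\sum_h\big(f_{\theta_h}(x_{h,\tau},a_{h,\tau})-r_{h,\tau}\big)^2-\lambda J_\tau(\boldsymbol\theta)\Big]. \tag{3}$$
FG-VI draws $\boldsymbol\theta_t\sim p_t$ and runs $\pi_t^{\boldsymbol\theta_t}$. The marginal terms in $\Psi$ allow a constant learning rate at every step, which keeps the leading regret term linear in $H$.

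### 3.2 LEAST-SQUARES OPTIMISM (LS-UCB)

This is the UCB principle of Russo and Van Roy (2013), applied to the rewards. We give it the true transitions. For a radius $\zeta>0$, let
$$L_{h,t}(\theta)=\sum_{\tau<t}\big(f_\theta(x_{h,\tau},a_{h,\tau})-r_{h,\tau}\big)^2,\qquad\mathcal C_{h,t}=\{\theta\in\Theta:L_{h,t}(\theta)\le\min_\Theta L_{h,t}+\zeta\}.$$
In episode $t$, LS-UCB runs a deterministic optimal policy for the rewards $\max_{\theta\in\mathcal C_{h,t}}f_\theta(x,a)$. Ties are broken arbitrarily. The confidence sets are used exactly, with no ellipsoidal relaxation.

## 4 THEORETICAL ANALYSIS

### 4.1 THE MINIMAX REGRET

**Theorem 1** (Lower bound). *Let $d\ge2$, $\kappa\ge1$, $H\ge1$ and $T\ge144d^2\kappa^2$. Take the link*
$$g(u)=\tfrac12+\max\{(u-\tfrac14)/\kappa,\ u-\tfrac14\}.$$
*There is a finite family of GLMDPs with this link, one state, finitely many actions, Bernoulli rewards and $M=d_p=1$, such that every algorithm has*
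$$\mathcal R\ge cHd\,\kappa^{\alpha}\sqrt T$$
*on some member. The members differ only in their reward parameters.*

The features depend on $T$, but the link does not. The factor $\kappa^\alpha$ therefore persists in the leading term as $T\to\infty$.

The bound also holds for a smooth link depending on $H$ and $T$. Mollifying $g$ at scale $\varsigma$ preserves Assumption 1 and moves each mean by at most $\varsigma$. By coupling the rewards, this changes the regret of any algorithm by at most $3(HT)^2\varsigma$.

**Theorem 2** (Upper bound). *Under Assumptions 1–2, run FG-VI with*
$$\lambda=\min\Big\{\frac1{2H},\frac1{\kappa^\alpha\sqrt{T\iota}}\Big\},\qquad\gamma=C_0H\sqrt{(d+d_p^2)\iota},$$
*where $C_0$ is a sufficiently large absolute constant. Then*
$$\mathcal R\le C\Big(Hd\,\kappa^\alpha\sqrt{T\iota^3}+H^2d\iota+H^2\iota\sqrt{d_p(d+d_p^2)T}\Big).$$
*For the version with known transitions, the last term is absent.*

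**Corollary 1.** *Let $T\ge\max\{144d^2\kappa^2,H^2\}$. Suppose that the transitions are known, or that $d\kappa^\alpha\ge H\sqrt{d_p(d+d_p^2)}$. Then the minimax regret under Assumptions 1–2 lies between $cHd\kappa^\alpha\sqrt T$ and $C\iota^{3/2}Hd\kappa^\alpha\sqrt T$.*

**Comparison with existing work.** At $H=1$, Theorem 2 improves the bound $\widetilde O(d\kappa\sqrt T)$ by the factor $\kappa^{4/(d+3)}$. This factor is at most $e^4$ once $d\ge\log\kappa$, so Theorem 1 shows that the classical bound is tight in that regime.

For $K=M=d_p=1$, the explicit bound in Theorem 3 of S. Zhang et al. (2025) is $\widetilde O(Hd\sqrt{\kappa T}+H^2\sqrt T)$. Theorem 2 attains this dependence on $\kappa$ for $d\le5$. For $d\ge6$ no algorithm can: apply Theorem 1 with $H=1$, $T=\lceil144d^2\kappa^2\rceil$ and $\kappa\to\infty$. The discrepancy traces to their Lemma L.10, where an inequality of the form $kV\lesssim\sqrt{Vd}$ is solved as $V\lesssim d/k$ instead of $V\lesssim d/k^2$.

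### 4.2 OPTIMISM WITH AND WITHOUT A CONTINUATION VALUE

**Theorem 3** (Regret of LS-UCB).

*(a) Under Assumptions 1–2, if $H=1$ and $\zeta\ge3d\iota$, then*
$$\mathcal R\le C\kappa^{\frac{d-1}{d+3}}\sqrt{\zeta dT\iota}.$$

*(b) Let $H\ge2$, $\kappa\ge2^{17}$, $\zeta>0$ and $T\ge\kappa^2\zeta d$. There is a GLMDP satisfying Assumptions 1–2, with three states, the unit ball as action set, $M=1$, $d_p=4$ and noiseless rewards, on which*
$$\mathcal R\ge\frac{\lfloor H/2\rfloor}{256}\,\kappa^{\frac{d+1}{d+5}}\sqrt{\zeta dT}$$
*for every tie-breaking rule. Its link and features depend on $d,\kappa,\zeta$ and $T$.*

With $\zeta=3d\iota$, part (a) is minimax optimal up to a logarithm. For fixed $d$ and any $\zeta\ge1$, part (b) exceeds the rate in Corollary 1 by $\kappa^{8/((d+3)(d+5))}$, up to logarithms.

The cause is the shape of the $Q$-function in a GLMDP, a link term plus a linear term. When $H=1$, an optimistic action maximizes a linear score, so it lies on the boundary of the convex hull of the features. A continuation value acts as a price on actions and removes this property. In our example the action is a dose with a linear cost. LS-UCB always tries the smallest dose that might be fully effective, and it learns very little from each failure.

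## 5 DISCUSSION AND CONCLUSION

Under slope bounds alone, the worst-case price of the link in a GLMDP is $\kappa^{(d-1)/(d+3)}$. Learning the transitions does not multiply this price. Their presence does matter for algorithm design, because a form of optimism that is optimal for bandits stops being optimal at horizon two.

The results are worst-case over links and features, and the action set in Theorem 1 grows with $\kappa$ and $d$. Self-concordant links and small action sets allow better bounds. We have not optimized the transition term of Theorem 2. FG-VI enumerates $\mathcal N^H$, and we leave open whether a polynomial-time algorithm attains the same exponent.

## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- A. Agarwal, T. Zhang (2022). Model-based RL with optimistic posterior sampling. NeurIPS.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári (2026). Eluder dimension: localise it! arXiv:2601.09825.
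- E. Bronshteyn, L. Ivanov (1975). The approximation of convex sets by polyhedra. Siberian Math. J.
- K. Dong, J. Yang, T. Ma (2021). Provable model-based nonlinear bandit and reinforcement learning. arXiv:2102.04168.
- R. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq (2020). Improved optimistic algorithms for logistic bandits. ICML.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári (2010). Parametric bandits: the generalized linear case. NeurIPS.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- S. Kakade, A. Ng (2004). Online bounds for Bayesian algorithms. NeurIPS.
- J. Lee, S.-Y. Yun, K.-S. Jun (2024). A unified confidence sequence for generalized linear models, with applications to bandits. arXiv:2407.13977.
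- G. Li, P. Kamath, D. Foster, N. Srebro (2022). Understanding the eluder dimension. arXiv:2104.06970.
- L. Li, Y. Lu, D. Zhou (2017). Provably optimal algorithms for generalized linear contextual bandits. arXiv:1703.00048.
- S. Liu, A. Ayoub, F. Sentenac, X. Tan, C. Szepesvári (2024). Almost free: self-concordance in natural exponential families and an application to bandits. NeurIPS.
- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- S. Zhang, K. Zhang, Z. Xu, et al. (2025). Generalized linear Markov decision process. arXiv:2506.00818. Our numbering and constants refer to the conference-format version, whose offline algorithms are named GPEVI and SS-GPEVI.
- T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.

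## A RELATED WORKS

For general action sets and links with bounded slope ratio, the best valid upper bound we know of is $\widetilde O(d\kappa\sqrt T)$ (Filippi et al., 2010; Russo and Van Roy, 2013; L. Li et al., 2017). Self-concordance moves $\kappa$ to lower-order terms (Faury et al., 2020; Lee et al., 2024; Liu et al., 2024; Bakhtiari et al., 2026). Theorem 1 shows that some additional assumption is needed for this in every dimension $d\ge2$.

Hiding a reward in a spherical cap is a known device for the ReLU link (Dong et al., 2021; G. Li et al., 2022). There the flat part carries no information, whereas our exponent comes from balancing the two parts. Rajaraman et al. (2023) study burn-in costs for general monotone links on the unit ball in high dimension. They also show that UCB with adversarial tie-breaking can be suboptimal for a given link. This is consistent with Theorem 3(a), which is worst-case over links. To our knowledge, the exponent $\alpha$ has not appeared in regret bounds before, even for bandits.

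We borrow several tools.

- Feel-good sampling and its analysis by decoupling are due to T. Zhang (2022), and were extended to model-based RL by Agarwal and Zhang (2022).
- Foster et al. (2021) control decision-making complexity through disagreement coefficients and star numbers, which can be smaller than the eluder dimension. Proposition 1 is in that spirit.
- Lemma F.1 adapts the outward-projection argument of Dudley (1974) and Bronshteyn and Ivanov (1975).
- The mixture comparison in Appendix C follows Kakade and Ng (2004).
- Lemma F.2 is the covering argument of Jin et al. (2020).

## B PROOF OF PROPOSITION 1

First suppose that $e(\theta,z)\ge\epsilon$ almost surely. Let $\Delta=\theta-\theta^*$ and $S=\mathbb E\Delta\Delta^\top$. Put $x=(S^\dagger)^{1/2}\Delta$ and $w=S^{1/2}z$. Since $\Delta$ lies in the range of $S$ almost surely, this change of variables preserves the inner product between any copies of $z$ and $\Delta$. The lower slope bound gives
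$$\mathbb E\|x\|^2\le d,\qquad\mathbb E\|w\|^2=\mathbb E\langle z,\theta'-\theta^*\rangle^2\le\kappa^2s^2 .$$
Here $s>0$, since otherwise $w=0$ and $e(\theta,z)=0$. We may assume $\epsilon>9Ds$.

Draw $n=\lceil4D^2\rceil\le5D^2$ independent copies $(\theta_i,z_i)$. Call $i$ *good* if
$$\|x_i\|\le3\sqrt d,\qquad\|w_i\|\le3\kappa s,\qquad e(\theta_j,z_i)\le\epsilon/2\ \text{ for all }j\ne i .$$
By Markov's inequality, $i$ fails to be good with probability at most
$$\frac29+\frac{4ns^2}{\epsilon^2}\le\frac29+\frac{20}{81}<\frac12.$$
So with positive probability there are at least $2D^2\ge2$ good indices.

For distinct good $i,j$ we have $g(\langle z_i,\theta_i\rangle)-g(\langle z_i,\theta_j\rangle)\ge\epsilon/2$. Because $g$ is increasing and $1$-Lipschitz, this implies $\langle w_i,x_i-x_j\rangle\ge\epsilon/2$. Lemma F.1 with $w_0=0$ gives
$$\epsilon/2\le2^{10}\cdot9\kappa\sqrt d\,s\cdot D^{-4/(d-1)}=9\cdot2^{10}Ds .$$
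Hence $\epsilon\le2^{15}Ds$.

In general, let $p=\mathbb P(e(\theta,z)\ge\epsilon)>0$ and condition the pair on this event. Each conditioned marginal has density at most $1/p$ with respect to the original one. The new value of $s$ is therefore at most $s/p$, and the first case gives $\epsilon p\le2^{15}Ds$. Integrating over $\epsilon\in[1/T,1]$ proves the last claim. $\square$

## C PROOF OF THEOREM 1

We first take $H=1$. For a small absolute constant $c_0$, set
$$\eta=d/\sqrt T,\qquad R=\kappa\eta\le\tfrac1{12},\qquad\delta=c_0\kappa^{-4/(d+3)} .$$

**Construction.** Take a maximal $\sqrt{2\delta}$-separated subset of the ball of radius $\sqrt3/2$ in $\mathbb R^{d-1}$. Lift it to the unit sphere by $y\mapsto(\sqrt{1-\|y\|^2},y)$. The resulting set $U$ satisfies $u_1\ge1/2$ and $\langle u,v\rangle\le1-\delta$ for distinct $u,v\in U$. A volume comparison gives $m:=|U|\ge(3\delta)^{-(d-1)/2}$.

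The actions are the elements of $U$. For $u,v\in U$, define
$$\phi_r(u)=\nu_uu,\qquad\nu_u=\frac{1/4}{u_1/2+R(1-\delta)}\in[\tfrac14,1],\qquad\theta_v=\tfrac12\mathbf e_1+Rv .$$
Then $\|\theta_v\|\le1$ and
$$\langle\phi_r(u),\theta_v\rangle-\tfrac14=\nu_uR(\langle u,v\rangle-1+\delta).$$
For $\|w\|\le2$, define the affine mean function
$$\psi_w(u)=\tfrac12+\eta\nu_u(\langle u,w\rangle-1+\delta)\in[\tfrac14,\tfrac34].$$
Under $\theta_v$, every action $u\ne v$ has mean $\psi_v(u)\le1/2$, and action $v$ has mean $1/2+\nu_vR\delta$. Every wrong action thus costs at least $R\delta/4$.

Fix an algorithm. Let $P_v$ be the law of its actions and rewards under $\theta_v$. Let $Q_w$ be the law under Bernoulli rewards with means $\psi_w$. Let $N_v$ count the plays of $v$.

**The affine model does not reveal $v$.** Fix a history. Its probability under $Q_w$ is a factor independent of $w$ times $\prod_tq_t(w)$, where $q_t(w)$ is $\psi_w(a_t)$ or $1-\psi_w(a_t)$.

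Let $\xi$ be uniform on the unit ball. Then $q_t(v+\xi)/q_t(v)=1+Z_t$, where
$$|Z_t|\le4\eta\le\tfrac13,\qquad\mathbb E_\xi Z_t=0,\qquad\mathbb E_\xi Z_t^2\le16\eta^2/d .$$
Jensen's inequality and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ give, on each history,
$$\mathbb E_\xi Q_{v+\xi}\ge e^{-16T\eta^2/d}Q_v=e^{-16d}Q_v.$$
Let $\bar Q$ be the uniform mixture of $Q_w$ over $\|w\|\le2$. Then $\bar Q\ge2^{-d}\mathbb E_\xi Q_{v+\xi}\ge e^{-17d}Q_v$ for every $v\in U$. Since $\sum_vN_v=T$,
$$\frac1m\sum_v\mathbb E_{Q_v}N_v\le pT,\qquad p:=e^{17d}/m .$$

**The steep part is seen too rarely.** The means under $P_v$ and $Q_v$ differ only at action $v$, and there by at most $R\delta$. The chain rule and $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give
$$\mathrm{KL}(Q_v\|P_v)\le\tfrac{16}3R^2\delta^2\,\mathbb E_{Q_v}N_v.$$
By the inequalities of Pinsker and Jensen,
$$\frac1{mT}\sum_v\mathbb E_{P_v}N_v\le p+\sqrt{3\kappa^2d^2\delta^2p}. \tag{C.1}$$
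We have $\kappa^2\delta^{(d+3)/2}=c_0^{(d+3)/2}$. Hence both $p$ and $\kappa^2d^2\delta^2p$ are at most
$$d^2e^{17d}(3c_0)^{(d-1)/2}\le\big(e^{18}(3c_0)^{1/4}\big)^d.$$
For small $c_0$ this is at most $1/25$ for all $d\ge2$, so the right side of (C.1) is below $1/2$. The regret averaged over $v$ is then at least
$$TR\delta/8=(c_0/8)\,d\kappa^\alpha\sqrt T.$$

For general $H$, use one state and draw $v_1,\dots,v_H$ independently and uniformly from $U$. Given the parameters of the other steps, the actions at step $h$ are those of a randomized bandit algorithm, because the other steps can be simulated. Each step therefore contributes the bound above. $\square$

## D PROOF OF THEOREM 2

Write $V^*=V_1^*(x_1)$ and $V^\pi=V_1^\pi(x_1)$. Let $\mathbb E_t$ condition on the episodes before $t$. Choose $\boldsymbol\theta^\circ\in\mathcal N^H$ with $\|\theta_h^\circ-\theta_h^*\|\le1/T$ for all $h$. With all functions evaluated at $(x_{h,t},a_{h,t})$, define
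$$e_{h,t}(\theta)=f_\theta-f_{\theta_h^*},\qquad\ell_{h,t}(\theta)=(f_\theta-r_{h,t})^2-(f_{\theta_h^*}-r_{h,t})^2,$$
$$s_{h,t}^2=\mathbb E_t\sum_{\theta\in\mathcal N}p_{t,h}(\theta)\,e_{h,t}(\theta)^2 .$$
Let $X_t(\boldsymbol\theta)=J_t(\boldsymbol\theta)-V^*$ and $Y_t(\boldsymbol\theta)=\frac18\sum_h\ell_{h,t}(\theta_h)-\lambda X_t(\boldsymbol\theta)$.

**Planning.** Let $\mathcal E_t$ be the event of Lemma F.2. With known transitions, let it be the sure event. Since $\mathbb P_h\bar V_{h+1}\in[0,H-h]$, on $\mathcal E_t$ we have, for every $\boldsymbol\theta$,
$$0\le\bar Q_h-f_{\theta_h}-\mathbb P_h\bar V_{h+1}\le2\Gamma_{h,t}.$$
The left inequality and backward induction give $X_t(\boldsymbol\theta^\circ)\ge-H/T$ on $\mathcal E_t$. We also have $\mathbb P(\mathcal E_t^c)\le1/T$ and $\mathbb E\,\ell_{h,t}(\theta_h^\circ)\le T^{-2}$. Hence
$$\mathbb E\sum_tY_t(\boldsymbol\theta^\circ)\le H/8+2\lambda H\le2H. \tag{D.1}$$

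Put $G_t(\boldsymbol\theta)=\big(J_t(\boldsymbol\theta)-V^{\pi_t^{\boldsymbol\theta}}\big)_+$. Telescoping the right inequality along the greedy policy gives
$$\mathbb E_tG_t(\boldsymbol\theta_t)\le H\mathbf 1_{\mathcal E_t^c}+\sum_h\mathbb E_t\big[e_{h,t}(\theta_{t,h})_++2\Gamma_{h,t}(x_{h,t},a_{h,t})\big]. \tag{D.2}$$
Apply Proposition 1 to the conditional law of $(\theta_{t,h},\phi_r(x_{h,t},a_{h,t}))$. With $B=2^{15}\sqrt d\,\kappa^\alpha\iota$, it gives
$$\mathbb E_t\,e_{h,t}(\theta_{t,h})_+\le1/T+Bs_{h,t}. \tag{D.3}$$

**The potential.** The function $F_t(q)=\Psi(q)+\sum_{\tau<t}\mathbb E_qY_\tau$ differs from (3) by a constant, so $p_t$ minimizes it. The entropy term forces $p_t$ to have full support. First-order optimality then gives
$$F_t(q)-F_t(p_t)=\mathrm{KL}(q\|p_t)+\sum_h\mathrm{KL}(q_h\|p_{t,h}).$$
Apply the Gibbs inequality $\mathbb E_qY+\mathrm{KL}(q\|p)\ge-\log\mathbb E_pe^{-Y}$ once to the joint law and once to each marginal. This yields
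$$\min F_{t+1}-\min F_t\ge-\log\mathbb E_{p_t}e^{\lambda X_t}-\sum_h\log\mathbb E_{p_{t,h}}e^{-\ell_{h,t}/8}. \tag{D.4}$$
Moreover, $\min F_1=0$ and $\min F_{T+1}\le2H\log|\mathcal N|+\sum_tY_t(\boldsymbol\theta^\circ)$.

We bound the terms of (D.4) using $-\log y\ge1-y$, and $e^y\le1+y+y^2$ for $|y|\le1$.

The loss $\ell_{h,t}$ satisfies $|\ell_{h,t}|\le1$ and $\ell_{h,t}^2\le4e_{h,t}^2$. Its mean over the reward noise is $e_{h,t}^2$. Therefore
$$\mathbb E_t\big[-\log\mathbb E_{p_{t,h}}e^{-\ell_{h,t}/8}\big]\ge s_{h,t}^2/16 .$$

Next, $|\lambda X_t|\le1/2$, so $e^{\lambda X_t}\le1+\lambda(X_t+|X_t|/2)$. Let $\rho_t(\boldsymbol\theta)=V^*-V^{\pi_t^{\boldsymbol\theta}}\ge0$, so that $X_t\le G_t-\rho_t$. The map $y\mapsto y+|y|/2$ is increasing and subadditive. Hence
$$-\log\mathbb E_{p_t}e^{\lambda X_t}\ge\tfrac\lambda2\,\mathbb E_{p_t}[\rho_t-3G_t].$$

**Conclusion.** Sum (D.4) over $t$, take expectations, and use (D.1):
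$$\tfrac\lambda2\mathcal R\le2H(1+d\iota)+\sum_t\mathbb E\Big[\tfrac{3\lambda}2G_t(\boldsymbol\theta_t)-\tfrac1{16}\sum_hs_{h,t}^2\Big].$$
Insert (D.2) and (D.3), and use $\frac32\lambda Bs-s^2/16\le9\lambda^2B^2$. This gives
$$\mathcal R\le\frac{4H(1+d\iota)}\lambda+18\lambda B^2HT+6H+6\,\mathbb E\sum_{t,h}\Gamma_{h,t}(x_{h,t},a_{h,t}).$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_t\|\phi_{h,t}\|^2_{\Lambda_{h,t}^{-1}}\le2d_p\log(1+T)$. So the last sum is at most $\gamma H\sqrt{2d_pT\iota}$. Substituting $\lambda$ and $\gamma$ completes the proof. $\square$

## E PROOF OF THEOREM 3

### E.1 PART (a)

Drop the index $h$, put $z_t=\phi_r(x_1,a_t)$, and let $e$ be as in Proposition 1. Let $\theta_t\in\mathcal C_t$ attain the optimistic reward of $a_t$.

**Confidence sets.** For fixed $\theta$, Hoeffding's lemma shows that
$$\exp\Big(\tfrac12\sum_{\tau<t}e(\theta,z_\tau)^2-L_t(\theta)+L_t(\theta^*)\Big)$$
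is a supermartingale. Moving $\theta$ by $1/T$ within $\Theta$ changes the exponent by at most $3$. Apply Ville's inequality and a union bound over $\mathcal N$. With probability at least $1-1/T$, the exponent is at most $\log(T|\mathcal N|)+3\le\zeta$ for all $t\le T$ and $\theta\in\Theta$. On this event,
$$\theta^*\in\mathcal C_t,\qquad\sum_{\tau<t}e(\theta_t,z_\tau)^2\le4\zeta .$$

**Buckets.** Fix $\epsilon\in[1/T,1]$ and consider the rounds whose action has gap larger than $\epsilon$. Assign them in order to $\lceil16\zeta/\epsilon^2\rceil$ buckets. By pigeonhole, round $t$ can be put in a bucket whose earlier members satisfy $\sum_\tau e(\theta_t,z_\tau)^2\le\epsilon^2/4$.

Relabel one bucket as $1,\dots,n$. For $j<i$, optimism gives
$$g(\langle z_i,\theta_i\rangle)\ge V_1^*(x_1)>g(\langle z_j,\theta^*\rangle)+\epsilon\ge g(\langle z_j,\theta_i\rangle)+\epsilon/2 .$$
Also, $z_i$ maximizes $\langle\cdot,\theta_i\rangle$ over all action features. Thus
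$$\langle\theta_i,z_i-z_j\rangle\ge\epsilon/2\ \text{ for }j<i,\qquad\langle\theta_i,z_i-z_j\rangle\ge0\ \text{ for all }i,j. \tag{E.1}$$
Let $A_i=(\epsilon/(4M))^2I+\sum_{j<i}z_jz_j^\top$. The lower slope bound gives $\|\theta_i-\theta^*\|_{A_i}\le\kappa\epsilon$.

**Each bucket is short.** Let $m=\lfloor(2^{11}\kappa)^{2\alpha}\rfloor+1$. We claim that every block of $2m$ consecutive indices at least doubles $\det A_i$.

Suppose not, and let $A$ be the matrix at the start of the block. Since $\det(I+S)\ge1+\operatorname{tr}S$ for $S\succeq0$, the sum of $\|z_i\|^2_{A^{-1}}$ over the block is below $1$. So $m$ of the indices satisfy $\|z_i\|_{A^{-1}}\le m^{-1/2}$. By (E.1), Lemma F.1 applies to these indices with $x_i=A^{-1/2}z_i$, $w_i=A^{1/2}\theta_i$ and $w_0=A^{1/2}\theta^*$. It gives
$$\epsilon/2\le2^{10}\kappa\epsilon\,m^{-1/2-2/(d-1)},$$
that is, $m\le(2^{11}\kappa)^{2\alpha}$. This contradiction proves the claim.

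The total growth of $\log\det A_i$ is at most $d\log(1+16M^2T^3)\le3d\iota$. Hence $n\le Cd\iota\kappa^{2\alpha}$. At most $W/\epsilon^2$ rounds therefore have gap above $\epsilon$, where $W=C\zeta d\iota\kappa^{2\alpha}$. Accounting for the failure event and for gaps below $1/T$,
$$\mathcal R\le2+\int_0^1\min\{T,W/\epsilon^2\}\,d\epsilon\le2+2\sqrt{WT}.\qquad\square$$

### E.2 PART (b)

**Construction.** Set
$$\eta=\tfrac12\sqrt{\zeta d/T},\qquad R=\kappa\eta\le\tfrac12,\qquad\delta=\tfrac1{16}\kappa^{-4/(d+5)},\qquad\epsilon=R\delta/2 .$$
Since $\kappa\ge2^{17}$ and $d\ge2$, we have $\kappa\delta\ge8$, so $\eta\le\epsilon/4$. The link
$$g(u)=\tfrac12+u/\kappa+\tfrac12\big[u-R(\tfrac12-\delta)\big]_{[0,R\delta]}$$
satisfies Assumption 1. Choose $b\in(0,R/2)$ with $g(b)=\frac12+\frac\epsilon2$.

The states are $o,+,-$, with $x_1=o$. The action set is the unit ball of $\mathbb R^d$. At odd steps, action $a$ leads to $-$ with probability $\|a\|$ and to $+$ otherwise. At even steps, every action leads to $o$. These transitions are linear in $\phi_p=(1-\|a\|,\|a\|,0,0)$, with $\sum_x\|\mu_h(x)\|\le2$.

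The reward features are
$$\phi_r(o,a)=Ra,\qquad\phi_r(+,a)=b\mathbf e_1,\qquad\phi_r(-,a)=0 .$$
Take $\theta_h^*=0$ at odd steps and $\theta_h^*=\mathbf e_1$ at even steps. Here $\Theta$ is the whole unit ball.

Rewards are noiseless, so the confidence sets shrink over time and always contain the truth. At even steps, the optimistic rewards of $+$ and $-$ therefore equal their true values, $\frac12+\frac\epsilon2$ and $\frac12$. At an odd step $h<H$, action $a$ contributes regret $\epsilon\|a\|/2$.

**What LS-UCB plays.** Fix an odd $h<H$ and drop it from the notation. LS-UCB maximizes $\varphi(\langle a,\theta\rangle)-\epsilon\|a\|/2$ over actions $a$ and $\theta\in\mathcal C_t$, where
$$\varphi(y)=g(Ry)-\tfrac12=\eta y+\epsilon\big[(y-\tfrac12+\delta)/\delta\big]_{[0,1]} .$$
Let $\varrho_t=\max_{\theta\in\mathcal C_t}\|\theta\|$. This sequence is nonincreasing, with $\varrho_1=1$.

Among actions of norm $\nu$, the best objective value is $\varphi(\varrho_t\nu)-\epsilon\nu/2$. Suppose $\varrho_t\ge1/2$. This function of $\nu$ vanishes at $0$, strictly decreases off the ramp, strictly increases on it, and is positive at its top. Hence
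$$\|a_t\|=\frac1{2\varrho_t}\ge\frac12. \tag{E.2}$$

**The confidence set stays large.** Suppose $t\le T$ is the first episode with $\varrho_t<1/2$. For each $y\in[1/2,1]$, the sphere of radius $y$ was eliminated entirely by the initial episodes in which $\varrho_\tau\ge y$. So for every unit vector $u$,
$$\zeta<\sum_{\tau<t}\mathbf 1\{y\le\varrho_\tau\}\,\varphi(y\langle a_\tau,u\rangle)^2. \tag{E.3}$$
Average (E.3) over uniform $u$ and uniform $y\in[1/2,1]$, using
$$\varphi(v)^2\le2\eta^2v^2+2\epsilon^2\mathbf 1\{v>\tfrac12-\delta\}.$$
By (E.2), the conditions $y\le\varrho_\tau$ and $y\langle a_\tau,u\rangle>\frac12-\delta$ together force
$$(1-2\delta)\varrho_\tau<y\le\varrho_\tau\qquad\text{and}\qquad\langle a_\tau/\|a_\tau\|,u\rangle>1-2\delta .$$
The first event has probability at most $4\delta$. The second is independent of it and has probability at most $(4\delta)^{(d-1)/2}$, because a spherical cap of angular radius $\omega\le\pi/2$ has measure at most $\sin^{d-1}\omega$. Therefore
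$$\zeta\le\frac{2\eta^2T}d+8\epsilon^2T\delta(4\delta)^{(d-1)/2}=\frac\zeta2+\frac\zeta2\,d\,2^{d-1}4^{-(d+5)}<\zeta ,$$
a contradiction.

So (E.2) holds in every episode, at each of the $\lfloor H/2\rfloor$ odd steps before $H$. The regret is at least $\lfloor H/2\rfloor T\epsilon/4$, which is the stated bound. $\square$

## F TECHNICAL LEMMAS

**Lemma F.1** (Separated extreme points). *Let $n\ge2$ and $a,b,r>0$. Let $x_1,\dots,x_n,w_0,\dots,w_n\in\mathbb R^d$ satisfy $\|x_i\|\le a$ and $\|w_i-w_0\|\le b$. Suppose that for $i,j\in[n]$ we have $\langle w_i,x_i-x_j\rangle\ge0$, and that $\langle w_i,x_i-x_j\rangle\ge r$ when $j<i$. Then*
$$r\le2^{10}ab\,n^{-2/(d-1)} .$$

*Proof.* Rescale so that $a=b=1$. Then $r\le\langle w_2-w_1,x_2-x_1\rangle\le4$.

For $i\ge2$ we have $w_i\ne0$ and $\|x_i+w_i-w_0\|\le2$. So there is $t_i\ge1$ such that $y_i=x_i+t_iw_i-w_0$ has norm $2$. For $2\le j<i$, the inequality $\|u+v\|^2\ge4\langle u,v\rangle$ gives
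$$\|y_i-y_j\|^2\ge4t_i\langle w_i,x_i-x_j\rangle+4t_j\langle w_j,x_j-x_i\rangle\ge4r .$$
The open balls of radius $\sigma=\sqrt r\le2$ around the $y_i$ are thus disjoint. They lie in the shell $2-\sigma\le\|y\|\le2+\sigma$. Comparing volumes gives $(n-1)\sigma^d\le2\sigma d\,4^{d-1}$. Since $n\le2(n-1)$ and $4d\le8^{d-1}$, we obtain $n\le(32/\sigma)^{d-1}$. $\square$

**Lemma F.2** (Transition error). *Take $\gamma$ as in Theorem 2. For each $t\le T$ there is an event $\mathcal E_t$, determined by the earlier episodes and of probability at least $1-1/T$, on which the quantities in (2) satisfy*
$$|\langle\phi_p,\hat\beta_h\rangle-\mathbb P_h\bar V_{h+1}|\le\Gamma_{h,t}$$
*for all $\boldsymbol\theta\in\mathcal N^H$, all $h$ and all $(x,a)$.*

*Proof.* For a function $V$ with values in $[0,H]$, let
$$S(V)=\sum_{\tau<t}\phi_{h,\tau}\big(V(x_{h+1,\tau})-\mathbb P_hV(x_{h,\tau},a_{h,\tau})\big),\qquad\beta_V=\sum_xV(x)\mu_h(x).$$
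For $V=\bar V_{h+1}$ we have $\hat\beta_h-\beta_V=\Lambda_{h,t}^{-1}(S(V)-\beta_V)$ and $\|\beta_V\|\le H\sqrt{d_p}$. It therefore suffices to show that
$$\|S(V)\|_{\Lambda_{h,t}^{-1}}+H\sqrt{d_p}\le\gamma. \tag{F.1}$$

For fixed $V$, the self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) gives, with probability at least $1-\delta$,
$$\|S(V)\|^2_{\Lambda_{h,t}^{-1}}\le H^2\big(d_p\log(1+T)+2\log(1/\delta)\big).$$

For $h<H$, every $\bar V_{h+1}$ has the form
$$\max_a\Big\{f_\theta+\big[\langle\phi_p,\beta\rangle+(\phi_p^\top A\phi_p)^{1/2}\big]_{[0,H-h-1]}\Big\},$$
with $\theta\in\mathcal N$, $\|\beta\|\le HT$ and $0\preceq A\preceq\gamma^2I$. Cover $\beta$ to accuracy $1/(2T)$ and $A$ to Frobenius accuracy $1/(4T^2)$. This gives a $1/T$-cover in supremum norm, of log-cardinality at most
$$d\iota+d_p\log(1+4HT^2)+d_p^2\log\big(1+8\sqrt{d_p}\,\gamma^2T^2\big)\le C(d+d_p^2)(\iota+\log C_0).$$
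Passing to the nearest element of the cover changes $\|S(V)\|_{\Lambda_{h,t}^{-1}}$ by at most $2$.

A union bound over the cover and over $h$ now bounds the left side of (F.1) by $CH\sqrt{(d+d_p^2)(\iota+\log C_0)}$, with probability at least $1-1/T$. This is at most $\gamma$ when $C_0$ is large enough. $\square$
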